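\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}[1]{\|#1\|_{\infty,2}}

\title{A short proof of support recovery for sparse canonical vectors
in the $p\gg N$ setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the theorem of Gaynanova, Booth and Wells on variable
selection in multi-group sparse discriminant analysis. The existing proof
combines several tail bounds with a perturbation analysis of an inverse sample
covariance matrix. We give a self-contained proof in which no random matrix is
inverted. First, one application of the delta method controls all the sample
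quantities. Secondly, the optimality conditions reduce to one scalar inequality,
and the three thresholds in the theorem appear as three values of one increasing
function. The thresholds are recovered exactly, one term in each probability
bound is removed, and the group sizes may be unequal or random. We also settle
the meaning of two parts of the original statement. With constants free of $p$,
they are true for the estimator restricted to the true support and false for the
unrestricted one. With model-dependent constants they are true for both.
\end{abstract}

\section{Introduction}
In many classification problems the number of features $p$ far exceeds the
sample size $N$, and finding the relevant features matters as much as predicting
the labels. Linear discriminant analysis summarizes the differences among $G$
groups by $G-1$ \textit{canonical vectors}. The relevant features are the $s$
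coordinates on which these vectors are supported.

\citet{WT11} and \citet{CHWE11} compute sparse canonical vectors one at a time.
For two groups, \citet{CL11} and \citet{MZY12} use convex programs, and the
latter prove that their estimator recovers the support. \citet{GBW16} obtain all
$G-1$ vectors from one convex program with a group penalty. Their main result,
Theorem~1, gives exponential bounds on the probabilities of a false inclusion,
a false exclusion and a large estimation error. Its proof develops four lemmas
and then refers to the argument of \citet{MZY12}.

Later work has pursued sharper rates and other models. \citet{GK15} reduce the
required sample size from order $s^2\log p$ to order $s\log p$. They use the
distribution theory of inverse Wishart matrices and random matrix bounds, and
their result has different conditions and failure probability $O(1/\log N)$.
\citet{MYZ19} analyze a different multi-group estimator, \citet{G20} bounds
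prediction and estimation errors without an irrepresentable condition, and
\citet{WW26} allow unequal covariance matrices.

Our aim is a short and complete proof of the theorem of \citet{GBW16}. The proof
has three features:
\begin{enumerate}[(a)]
\item it needs no bound on the inverse of a sample matrix and no sample version
of the irrepresentable condition;
\item it uses one concentration lemma, which covers means, covariances and
random group sizes together;
\item it obtains all three parts of the theorem from the same inequality.
\end{enumerate}
No result from the papers above is assumed.

Section~\ref{sec:method} describes the estimator and relates our argument to
earlier ones. Section~\ref{sec:theory} states the theorem and compares it with
the original wording, and Section~\ref{sec:disc} discusses its scope. The whole
proof is in Appendix~A. Appendix~B concerns only the interpretation of the
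original statement.

\section{Methodology}\label{sec:method}
\subsection{Notation}
For a matrix $B$ we write $B_j$ for its $j$th row, $B_J$ for the rows indexed by
a set $J$, and $B_{JA}$ for the block with rows $J$ and columns $A$. We put
$\|B\|_\infty=\max_j\|B_j\|_1$, $\nn{B}=\max_j\|B_j\|_2$,
$\langle B,C\rangle=\Tr(B^tC)$ and $\|B\|_F^2=\langle B,B\rangle$. The triangle
inequality applied to $(BC)_j=\sum_kB_{jk}C_k$ gives
\begin{equation}\label{eq:norm}
\nn{BC}\le\|B\|_\infty\nn{C}.
\end{equation}

\subsection{Estimation problem}
Let $(X_i,Y_i)\in\R^p\times\{1,\dots,G\}$, $i=1,\dots,N$, be independent, where
$N>G\ge2$. Suppose that $(X_i\mid Y_i=g)\sim\mathcal N(\mu_g,\varSigma_W)$ with
$\varSigma_W$ positive definite. Let $n_g$ and $\bar X_g$ be the size and the
sample mean of group $g$, and suppose that $\pi_g=\E n_g/N>0$. This covers both
random labels with $P(Y_i=g)=\pi_g$ and fixed group sizes $n_g=N\pi_g$. A sample
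with an empty group counts as a failure in every probability bound below.

Put $\mu=\sum_g\pi_g\mu_g$, $\varSigma_B=\sum_g\pi_g(\mu_g-\mu)(\mu_g-\mu)^t$
and $\varSigma=\varSigma_W+\varSigma_B$. Let $\varDelta$ be the $p\times(G-1)$
matrix whose $r$th column is
\begin{equation}\label{eq:Delta}
\sqrt{\frac{\pi_{r+1}}{w_rw_{r+1}}}\;\sum_{g=1}^r\pi_g(\mu_g-\mu_{r+1}),
\qquad w_r=\pi_1+\dots+\pi_r .
\end{equation}
The columns of $\varSigma_W^{-1}\varDelta$ span the space of canonical vectors.
Let $A$ be the set of nonzero rows of this matrix, and let $s=|A|\ge1$. The
target of estimation is $\varPsi'=\varSigma^{-1}\varDelta$. The following facts
from \citet{GBW16} connect these definitions; we reprove them for completeness.

\begin{prop}\label{p:pop}
We have $\varSigma_B=\varDelta\varDelta^t$, and the set of nonzero rows of
$\varPsi'$ is $A$.
\end{prop}

Define $D$ by \eqref{eq:Delta} with $(n_g/N,\bar X_g)$ in place of
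$(\pi_g,\mu_g)$, and let
\[
W=\frac1{N-G}\sum_{i=1}^N(X_i-\bar X_{Y_i})(X_i-\bar X_{Y_i})^t,
\qquad T=W+DD^t .
\]
For $\lambda\ge0$, the estimator $\hat V$ of \citet{GBW16} minimizes
\[
f(V)=\frac12\Tr(V^tWV)+\frac12\|D^tV-I\|_F^2+\lambda\sum_{j=1}^p\|V_j\|_2
\]
over $V\in\R^{p\times(G-1)}$. Its set of nonzero rows is $\hat A$. The
\textit{restricted estimator} $\tilde V$ minimizes $f$ subject to $V_{A^c}=0$.
Both minima are attained, since $f$ is coercive if $\lambda>0$ and is a
nonnegative quadratic if $\lambda=0$. Our results hold for every choice of
minimizers.

The smooth part of $f$ is convex with gradient $TV-D$. Writing $R=D-TV$,
optimality in row $j$ therefore means that
\begin{equation}\label{eq:KKT}
\|R_j\|_2\le\lambda,\qquad \langle R_j,V_j\rangle=\lambda\|V_j\|_2 .
\end{equation}
This holds for all $j$ when $V=\hat V$, and for $j\in A$ when $V=\tilde V$.

\subsection{Connection with other proofs}
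Like the earlier proofs, ours checks that $\tilde V$ solves the unrestricted
problem. This is the primal--dual witness method of \citet{W09}. Its
multi-response form, and inequality \eqref{eq:norm}, can be found in
\citet{OWJ11}.

\citet{MZY12} and \citet{GBW16} solve the optimality conditions for
$\tilde V_A$. They must then compare $T_{AA}^{-1}$ and $T_{A^cA}T_{AA}^{-1}$
with their population versions and bound the resulting products of errors. We
write the conditions in terms of $\varSigma$ and put all sampling error in one
remainder. This idea is not new: it is used by \citet{RWRY11} for the graphical
lasso and by \citet{LDS16} for an $\ell_1$-penalized quadratic loss. The latter
is the closest antecedent of our Lemma~\ref{l:det}. Our observation is that the
remainder satisfies an inequality in terms of itself, \eqref{eq:self}, which
yields exactly the three thresholds of the theorem.

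On the probabilistic side, \citet{GBW16} take equal group sizes, bound
$D-\varDelta$ in one lemma, and split $T-\varSigma$ into three terms in another.
Each term receives its own tail bound, one of them from \citet{BL08}. We avoid
these expansions, because each entry of $T$ and $D$ is a smooth function of a
bounded number of sample averages. Lemma~\ref{l:conc} is the classical delta
method combined with Bernstein's exponential moment argument.

\section{Theory}\label{sec:theory}
Following \citet{GBW16}, let
\[
\kappa=\|\varSigma_{A^cA}\varSigma_{AA}^{-1}\|_\infty,\quad
\phi=\|\varSigma_{AA}^{-1}\|_\infty,\quad
\delta=\nn{\varDelta},\quad
\varPsi_{\min}=\min_{j\in A}\|\varPsi'_j\|_2 .
\]
Fix numbers $M\ge\max_j\varSigma_{jj}$ and $0<\pi_0\le\min_g\pi_g$.

\begin{thm}\label{t:main}
Assume $\kappa<1$. There are $c_1,c_2>0$, depending only on $(G,M,\pi_0)$, such
that the following hold with
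\[
t_1=c_1ps\exp(-c_2Ns^{-2}\epsilon^2),\qquad
t_2=c_1s^2\exp(-c_2Ns^{-2}\epsilon^2).
\]
\begin{enumerate}
\item If $\lambda>0$ and
\[
0<\epsilon\le\epsilon_1:=
\frac{\lambda(1-\kappa)}{(\kappa+1)(\phi\delta+1)+2\phi\lambda},
\]
then $\hat V_{A^c}=0$ with probability at least $1-t_1$.
\item If $\lambda<\varPsi_{\min}/\phi$ and
\[
0<\epsilon\le\epsilon_2:=
\frac{\varPsi_{\min}-\lambda\phi}{\phi(1+\phi\delta+\varPsi_{\min})},
\]
then every row of $\tilde V_A$ is nonzero with probability at least $1-t_2$.
\item If
\[
0<\epsilon\le\epsilon_3:=\frac{\lambda}{1+\phi\delta+2\phi\lambda},
\]
then $\nn{\tilde V_A-\varPsi'_A}\le2\phi\lambda$ with probability at least
$1-t_2$.
\end{enumerate}
Moreover, under the conditions of part 1, with probability at least $1-t_1$ we
have simultaneously $\hat V_{A^c}=0$, $\nn{\hat V_A-\varPsi'_A}\le2\phi\lambda$
and, if $\epsilon\le\epsilon_2$, also $\hat A=A$.
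\end{thm}

The thresholds $\epsilon_1,\epsilon_2,\epsilon_3$ are those of
\citet[Theorem~1]{GBW16}. Their $t_1$ and $t_2$ contain the further terms
$2(G-1)p\exp(-c_3N\epsilon^2)$ and $2(G-1)s\exp(-c_3N\epsilon^2)$, which we do
not need.\footnote{In their part 3 the further term is printed with the opposite
sign. That version also follows: take $c_3=c_2$ and increase $c_1$ by $2(G-1)$.}
Their constants are unspecified, and in their proofs depend on $G$, the
covariance and the means.

The original statement writes $\hat V(\lambda)_A$ in parts 2 and 3. We have read
this symbol as the restricted estimator, as in the two-group theorem of
\citet{MZY12}, and its ``elements'' as rows. The next proposition shows that the
first choice is forced if the constants are to be free of $p$. It also proves
the statement under the remaining readings.

\begin{prop}\label{p:read}
Assume $\kappa<1$.
\begin{enumerate}[(a)]
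\item With $\hat V$ in place of $\tilde V$, parts 2 and 3 are false for all
constants that are independent of $N$ and $p$, even with the original $t_2$.
\item With $\hat V$ in place of $\tilde V$, parts 2 and 3 are true for constants
that depend on $(\pi_g,\mu_g)_{g\le G}$ and $\varSigma_W$, and hence on $p$, but
not on $N$, $\lambda$ or $\epsilon$.
\item In part 2, and in its version in (b), ``every row'' may be replaced by
``every entry''.
\end{enumerate}
\end{prop}

Variable selection consistency of $\hat V$ follows under the original asymptotic
conditions:
\begin{itemize}
\item[(C1)] $N,p\to\infty$, $G=O(1)$ and $s^2\log(ps)/N\to0$.
\item[(C2)] $\sqrt{s^2\log(ps)/N}\ll\lambda\ll\varPsi_{\min}$.
\end{itemize}

\begin{corollary}\label{cor}
Suppose that (C1) and (C2) hold, that $M$ and $\phi$ are bounded, and that
$\pi_0$ and $1-\kappa$ are bounded below by positive constants. Then
$P(\hat A=A,\ \nn{\hat V-\varPsi'}\le2\phi\lambda)\to1$.
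\end{corollary}

\section{Discussion}\label{sec:disc}
The proof of Theorem~\ref{t:main} uses normality only in the moment bound
\eqref{eq:moment}. It therefore applies whenever the groups share a covariance
matrix and have uniformly sub-Gaussian coordinates, with constants that also
depend on the sub-Gaussian parameter.

The factor $s^{-2}$ in the exponent comes from bounding a row sum of
$T-\varSigma$ entry by entry. Our argument does not reach the $s\log p$ scaling
of \citet{GK15}, and it would be interesting to find an equally short proof of
their result. We have not tracked the dependence of the constants on $G$, and we
have not revisited the separate corollary of \citet{GBW16} on classification.

\section*{Appendix A}
\subsection*{Proof of Proposition~\ref{p:pop}}
\begin{proof}
Let $m_r=\sum_{g\le r}\pi_g\mu_g/w_r$ and
$S_r=\sum_{g\le r}\pi_g(\mu_g-m_r)(\mu_g-m_r)^t$. Then
\[
S_{r+1}-S_r=\frac{w_r\pi_{r+1}}{w_{r+1}}(m_r-\mu_{r+1})(m_r-\mu_{r+1})^t,
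\]
which is the outer product of \eqref{eq:Delta} with itself. Since $S_1=0$,
summing gives $\varSigma_B=S_G=\varDelta\varDelta^t$. Hence
$\varSigma_W^{-1}\varDelta=\varPsi'(I+\varDelta^t\varSigma_W^{-1}\varDelta)$, as
one checks by multiplying by $\varSigma$. The last factor is invertible, so the
zero rows agree.
\end{proof}

\subsection*{Auxiliary lemmas for Theorem~\ref{t:main}}
\begin{lemma}\label{l:conc}
There are $c_1,c_2>0$, depending only on $(G,M,\pi_0)$, such that for all $j,k$
and all $0<\tau\le M$,
\[
P\big(|T_{jk}-\varSigma_{jk}|<\tau,\ \|D_j-\varDelta_j\|_2<\tau\big)
\ge1-c_1\exp(-c_2N\tau^2).
\]
\end{lemma}
\begin{proof}
All four matrices are unchanged by a translation of the data, so assume $\mu=0$.
Then $(\varSigma_W)_{ll}\le M$ and $\mu_{gl}^2\le M/\pi_0$ for all $g,l$. Let
$\xi$ be the vector formed by the number $\rho=G/(N-G)$ and the $3G+1$ averages
\[
a_g=\frac1N\sum_i\mathbf 1_{\{Y_i=g\}},\qquad
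b_{gl}=\frac1N\sum_i\mathbf 1_{\{Y_i=g\}}X_{il}\quad(l=j,k),\qquad
q=\frac1N\sum_iX_{ij}X_{ik}.
\]
Form $\xi^0$ by replacing $\rho$ with $0$ and the averages with their
expectations $\pi_g$, $\pi_g\mu_{gl}$ and
$(\varSigma_W)_{jk}+\sum_g\pi_g\mu_{gj}\mu_{gk}$. The identities
\[
n_g/N=a_g,\qquad \bar X_{gl}=b_{gl}/a_g,\qquad
W_{jk}=(1+\rho)\Big(q-\sum_g b_{gj}b_{gk}/a_g\Big)
\]
show that $(T_{jk},D_j)=F(\xi)$ and $(\varSigma_{jk},\varDelta_j)=F(\xi^0)$ for
a map $F$ that depends only on $G$ and is smooth where all $a_g>0$. The cube
$\|x-\xi^0\|_\infty\le\pi_0/2$ lies in a compact subset of this region that is
determined by $(G,M,\pi_0)$. On the cube, therefore,
$\|F(x)-F(\xi^0)\|_2\le L\|x-\xi^0\|_\infty$ with $L=L(G,M,\pi_0)$, and we may
take $L\ge2M/\pi_0$. Put $u=\tau/L\le\pi_0/2$. It suffices to bound the
probability that $\|\xi-\xi^0\|_\infty\ge u$.

Each average has independent summands $U_i$ with $|U_i|\le1+X_{ij}^2+X_{ik}^2$.
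Also $X_{il}^2\le2M/\pi_0+2M\chi_l^2$ for a standard normal variable $\chi_l$.
With $K=4+16M/\pi_0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:moment}
\E e^{|U_i|/K}\le e^{1/4}(1-8M/K)^{-1/2}\le2 .
\end{equation}
For $|\theta|\le1$ the exponential series gives
$e^{\theta x}\le1+\theta x+\theta^2(e^{|x|}-1)$, so
$\E e^{\theta(U_i-\E U_i)/K}\le e^{\theta^2}$. By Markov's inequality with
$\theta=\pm u/(2K)$, each average deviates from its mean by $u$ or more with
probability at most $2\exp\{-Nu^2/(4K^2)\}$.

Take $c_1=\max(6G+2,e^{G/2})$ and $c_2=(2KL)^{-2}$. If $Nu^2>2G$, then
$\rho<2G/N<u$, and a union bound over the averages completes the proof.
Otherwise $c_1\exp(-c_2N\tau^2)\ge1$ and there is nothing to prove.
\end{proof}

For $\epsilon>0$ and $A\subseteq J\subseteq\{1,\dots,p\}$, define
\[
\mathcal E_J=\big\{\|(T-\varSigma)_{JA}\|_\infty<\epsilon,\
\nn{(D-\varDelta)_J}<\epsilon\big\},
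\qquad
\omega(z)=\frac{z}{1+\phi(\delta+\lambda+z)} .
\]
The function $\omega$ is strictly increasing on $[0,\infty)$.

\begin{lemma}\label{l:det}
Let $z>0$, $0<\epsilon\le\omega(z)$ and $R=D-T\tilde V$. On $\mathcal E_J$,
\[
\nn{\tilde V-\varPsi'}<\phi(\lambda+z),\qquad
\|R_j\|_2<\kappa\lambda+(1+\kappa)z\quad\text{for }j\in J\setminus A .
\]
\end{lemma}
\begin{proof}
Let $Z=D-\varDelta-(T-\varSigma)\tilde V$ and $\zeta=\nn{Z_J}$. Since
$\varSigma\varPsi'=\varDelta$, we have $\varSigma(\tilde V-\varPsi')=Z-R$. Both
$\tilde V$ and $\varPsi'$ vanish outside $A$, so the two blocks of this identity
read
\begin{equation}\label{eq:blocks}
\tilde V_A-\varPsi'_A=\varSigma_{AA}^{-1}(Z_A-R_A),\qquad
R_{A^c}=Z_{A^c}-\varSigma_{A^cA}\varSigma_{AA}^{-1}(Z_A-R_A).
\end{equation}
By \eqref{eq:KKT}, $\nn{R_A}\le\lambda$. Hence \eqref{eq:norm} gives
\[
\nn{\tilde V-\varPsi'}\le\phi(\lambda+\zeta),\qquad
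\|R_j\|_2\le\zeta+\kappa(\lambda+\zeta)\quad\text{for }j\in J\setminus A,
\]
and it remains to show that $\zeta<z$. From
$\varPsi'_A=\varSigma_{AA}^{-1}\varDelta_A$ we get $\nn{\varPsi'}\le\phi\delta$.
On $\mathcal E_J$, the definition of $Z$ now yields
\begin{equation}\label{eq:self}
\zeta<\epsilon\big(1+\nn{\tilde V}\big)
\le\epsilon\big\{1+\phi(\delta+\lambda+\zeta)\big\}.
\end{equation}
Thus $\omega(\zeta)<\epsilon\le\omega(z)$, and so $\zeta<z$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:main}}
\begin{proof}
Substitution shows that $\epsilon_i=\omega(z_i)$, where
\[
z_1=\lambda\,\frac{1-\kappa}{1+\kappa},\qquad
z_2=\frac{\varPsi_{\min}}{\phi}-\lambda,\qquad z_3=\lambda .
\]
The entries of $\varSigma$ are at most $M$ in absolute value, so
$\varSigma_{AA}^{-1}\varSigma_{AA}=I$ gives $1\le\phi M$. In each part,
therefore, $\epsilon\le\omega(z_i)<1/\phi\le M$. Lemma~\ref{l:conc} with
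$\tau=\epsilon/s$ and a union bound over $J\times A$ give
\[
P(\mathcal E_{\{1,\dots,p\}})\ge1-t_1,\qquad P(\mathcal E_A)\ge1-t_2 .
\]

Parts 2 and 3 follow from Lemma~\ref{l:det} with $J=A$, because
$\phi(\lambda+z_2)=\varPsi_{\min}$ and $\phi(\lambda+z_3)=2\phi\lambda$.

For part 1, take $J=\{1,\dots,p\}$. On $\mathcal E_J$, Lemma~\ref{l:det} gives
$\|R_j\|_2<\kappa\lambda+(1+\kappa)z_1=\lambda$ for all $j\notin A$. By
convexity of the smooth part of $f$ and then \eqref{eq:KKT},
\begin{align*}
0\ge f(\hat V)-f(\tilde V)
&\ge-\langle R,\hat V-\tilde V\rangle
+\lambda\sum_j\big(\|\hat V_j\|_2-\|\tilde V_j\|_2\big)\\
&\ge\sum_{j\notin A}\big(\lambda-\|R_j\|_2\big)\|\hat V_j\|_2 .
\end{align*}
Hence $\hat V_{A^c}=0$. In particular, $\hat V$ is itself a restricted minimizer
on this event. Since $\mathcal E_J\subseteq\mathcal E_A$ and $z_1\le z_3$, the
last assertion of the theorem follows from Lemma~\ref{l:det} as parts 2 and 3
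did.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}
\begin{proof}
We have $\delta^2\le M$ and $\lambda\ll\varPsi_{\min}\le\phi\delta$, so
$\epsilon_1/\lambda$ is bounded away from zero. With $\epsilon=\epsilon_1$,
conditions (C1) and (C2) give $t_1\to0$, and eventually
$2\phi\lambda<\varPsi_{\min}$. Apply the last assertion of
Theorem~\ref{t:main}.
\end{proof}

\section*{Appendix B}
\subsection*{Proof of Proposition~\ref{p:read}}
\begin{proof}
(a) Let $e_1,\dots,e_p$ be the standard basis. Take $G=2$, $n_1=n_2=N/2$,
$\varSigma_W=I$ and $\mu_1=-\mu_2=e_1$. Then $A=\{1\}$, $\kappa=0$, $\delta=1$
and $\phi=\varPsi_{\min}=1/2$. The values $\lambda=1/4$ and $\epsilon=1/8$
satisfy the conditions of parts 2 and 3 strictly. Fix $N$ so large that
$t_2<1/2$, and let $p\to\infty$.

The variables $f(e_j/D_j)=W_{jj}/(2D_j^2)+\lambda/|D_j|$, $j\ge2$, are
independent and identically distributed. Zero belongs to their support, because
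$D_j$ is normal and independent of $W_{jj}$. Hence $f(\hat V)\to0$ in
probability. By the Cauchy--Schwarz inequality,
\[
|(T\hat V-D)_1|=|e_1^tW\hat V+D_1(D^t\hat V-1)|\le\{2T_{11}f(\hat V)\}^{1/2}.
\]
The law of $T_{11}$ does not depend on $p$, so the right side is less than
$\lambda$ with probability tending to one. Then \eqref{eq:KKT} forces
$\hat V_1=0$, and $|\hat V_1-\varPsi'_1|=1/2>2\phi\lambda$. Both conclusions
thus fail with probability tending to one. For random labels, the same argument
applies conditionally on the labels.

(b) Let $V^*$ be the restricted minimizer computed from
$(\varSigma_W,\varDelta)$ in place of $(W,D)$, and let
$R^*=\varDelta-\varSigma V^*$. Here \eqref{eq:blocks} holds with $Z=0$. Hence
$\nn{V^*-\varPsi'}\le\phi\lambda$, and $(V^*,R^*)$ satisfies \eqref{eq:KKT} in
every row. If $\gamma$ is the least eigenvalue of $\varSigma$, then
$\langle R^*,V^*\rangle\ge0$ gives $\|V^*\|_F\le\|\varDelta\|_F/\gamma$.

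Put $Q=\hat V-V^*$. Conditions \eqref{eq:KKT} for $\hat V$ and $V^*$ imply
$\langle D-T\hat V-R^*,Q\rangle\ge0$, that is,
\[
\langle TQ,Q\rangle\le\langle D-\varDelta-(T-\varSigma)V^*,Q\rangle .
\]
If $\|T-\varSigma\|_F$ and $\|D-\varDelta\|_F$ are at most $\eta\le\gamma/2$, it
follows that $\|Q\|_F\le(2\eta/\gamma)(1+\|\varDelta\|_F/\gamma)$. Recall that
$\epsilon<M$, and take $\eta=c\epsilon$ with $c\in(0,1]$ depending only on the
model and so small that $\eta\le\gamma/2$ and $\|Q\|_F\le\phi\epsilon$. In part
$i\in\{2,3\}$ we have $\epsilon\le\omega(z_i)<z_i$, and so
\[
\nn{\hat V-\varPsi'}\le\phi(\lambda+\epsilon)<\phi(\lambda+z_i),
\]
as required. By Lemma~\ref{l:conc} with $\tau=\eta/p$, the failure probability
is at most $c_1p^2\exp(-c_2c^2Np^{-2}\epsilon^2)$. This has the form $t_2$ with
model-dependent constants.

(c) On $\mathcal E_A$ the matrix $T_{AA}$ is nonsingular, since
$\|\varSigma_{AA}^{-1}T_{AA}-I\|_\infty<\phi\epsilon<1$. Whenever $T_{AA}$ is
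nonsingular, $\tilde V$ is unique, and replacing $D$ by $DO$ with $O$ orthogonal
preserves $T$ and replaces $\tilde V$ by $\tilde VO$. For Haar-almost every $O$,
no nonzero row of $\tilde VO$ has a zero entry. The map $D\mapsto DO$ preserves
Lebesgue measure. By Fubini's theorem, for fixed $W$, the matrices $D$ for which
$T_{AA}$ is nonsingular and a nonzero row of $\tilde V$ has a zero entry
therefore form a null set. This set has probability zero, because $D$ has a
normal density given $W$ and the labels. The same argument applies to $\hat V$
on the event in (b), where $T$ is nonsingular.
\end{proof}

\end{document}
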